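# Exceptional Agents in Graphex Mean Field Games: A Tight Lower Bound and a Cohesion Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphex mean field games approximate games on sparse power law networks by a dense core and a periphery that reacts to it. Their guarantees allow a small but fixed fraction of the agents to act far from optimally. We determine how small this exceptional set can be. For every tail index $\sigma\in(0,1)$, we construct a non-separable Lipschitz graphex and a two-period game with identical agents whose core equilibrium is unique and strict for all large cutoffs. Nevertheless, there are $\varepsilon,c>0$ such that, on a typical sampled graph with edge set $E$, every profile in which all but $c\sqrt{|E|}$ agents are $\varepsilon$-optimal has a mean field far from the prediction. These mean fields do not converge at all as the network grows. The order $\sqrt{|E|}$ is tight for games with perfect recall. For such games and Lipschitz power law graphexes, we also show that core equilibria can always be approximated without exceptional agents if and only if an explicit contagion threshold of the graphex is zero. This holds for separable graphexes and fails for a standard non-separable one.

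## 1 Introduction

Mean field games (MFGs) replace a large population by a representative agent (Huang et al., 2006; Lasry & Lions, 2007). Under standard assumptions, two facts justify this step. First, a limiting equilibrium yields a profile of the finite game in which every agent is nearly optimal. Second, if the limiting equilibrium is unique, all such profiles converge to it (Lacker, 2016; Fischer, 2017). A limiting equilibrium need not be a limit of exact equilibria (Nutz et al., 2020), but a small tolerance removes this obstruction.

Fabian et al. (2024) carried MFGs over to the sparse networks generated by graphexes (Veitch & Roy, 2015; Caron & Fox, 2017). Their graphex MFGs (GXMFGs) solve a game on the high degree core, let the low degree periphery respond, and disregard agents of intermediate degree. Their Theorems 3 and 4 assert $\varepsilon$-optimality for all but a fraction $p$ of the core and of the periphery, for any fixed $\varepsilon,p>0$. One would like to take $p=0$, as in the classical theory, or at least to let $p$ decay quickly.

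Related positive results on general graphs rely on special structure. Lacker & Soret (2022) treat a linear-quadratic game. Neuman & Tuschmann (2026) prove convergence of equilibria along locally convergent graphs under a contraction condition, and Amini & Wu (2026) assume contractive or monotone nonexpansive responses. Fabian et al. (2025) use local limits for cooperative agents. None of these works determines how many exceptional agents a GXMFG requires.

Our starting point comes from economic theory. Rare types can overturn a strict equilibrium through a chain of best responses (Rubinstein, 1989), even a unique equilibrium (Kajii & Morris, 1997). Such chains are stopped by common belief (Monderer & Samet, 1989) or, on networks, by cohesive groups (Morris, 2000). See also Erol et al. (2023) for graphons and Pęski (2025) for equilibrium selection by networks. We borrow both the chain and the notion of cohesion. In a GXMFG, however, all agents have the same Lipschitz reward and cannot tell their neighbors apart. A chain must also start among bounded degrees, where the graph is noisy, and cross an unbounded number of degree scales.

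We show that this can happen, so that the intermediate agents determine the behavior of almost the whole population. For Lipschitz games and Lipschitz graphexes with tail index $\sigma\in(0,1)$, our contributions are:

1. We construct a GXMFG with a unique, strict core equilibrium for all large cutoffs whose prediction requires $\Omega(\sqrt{|E|})$ exceptional agents. Under perfect recall, $O(\sqrt{|E|})$ always suffice to implement a core equilibrium.
2. We show that with fewer exceptions the finite equilibria of this example have no limit. Hence no other fixed limiting model can describe them.
3. We characterize the graphexes on which the core equilibria of all games with perfect recall can be approximated with $p=0$.
4. We evaluate the criterion on two standard power law graphexes.

## 2 Graphexes and Cohesion

A graphex is a symmetric measurable function $W:\mathbb R_+^2\to[0,1]$ with $0<\iint W<\infty$ and $\int W(\alpha,\alpha)\,d\alpha<\infty$. Its marginal is $\xi(\alpha)=\int W(\alpha,\beta)\,d\beta$.

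To sample $G_\nu=(V_\nu,E_\nu)$, draw points $i$ whose labels $\vartheta_i$ form a Poisson process of rate $\nu$ on $\mathbb R_+$. Join distinct points independently with probability $W_{ij}=W(\vartheta_i,\vartheta_j)$, and put $W_{ii}=0$. The agents $V_\nu$ are the non-isolated points, and $d_i$ is the degree of $i$. We write whp for "with probability tending to one as $\nu\to\infty$".

**Assumption 1.** $W$ is $L$-Lipschitz. The marginal $\xi$ is non-increasing, and its generalized inverse is regularly varying at $0$ with index $-\sigma$, where $\sigma\in(0,1)$. For some $a>\max\{1/2,\sigma\}$ and all large $\alpha,\beta$,
$$\int W(\alpha,z)W(\beta,z)\,dz=O\big(\xi(\alpha)^a\xi(\beta)^a\big).$$

These are the conditions on $W$ in Fabian et al. (2024), restricted to the power law range of $\sigma$. Sampled graphs converge to $W$ in the stretched cut metric (Borgs et al., 2018). By Caron et al. (2023), almost surely
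$$|E_\nu|\sim\frac{\nu^2}{2}\int\xi,\qquad |V_\nu|\sim\Gamma(1-\sigma)\,\nu\,\xi^{-1}(1/\nu).\tag{1}$$

For $\alpha>0$, let $K(\alpha,B)=\xi(\alpha)^{-1}\int_BW(\alpha,\beta)\,d\beta$ be the share of the neighbors of $\alpha$ with label in $B$. The next definition adapts the cohesive groups of Morris (2000).

**Definition 1.** A measurable set $C\subset(0,\infty)$ is *$q$-closed* if $K(\alpha,C^c)\le q$ for all $\alpha\in C$. The *contagion threshold* $q^*(W)$ is the infimum of all $q>0$ such that, for all $A,\delta>0$, some bounded $q$-closed set $C$ satisfies $\mathrm{Leb}([0,A]\setminus C)\le\delta$.

## 3 Graphex Mean Field Games

We recall the model of Fabian et al. (2024) and then state our results. The proofs are in the appendix and do not use the theorems of that paper.

### 3.1 The Finite Game

A game consists of finite state and action spaces $\mathcal X$ and $\mathcal U$, a horizon $T$, an initial law $\mu_0$, a transition kernel $P$ and a reward $r$. Both $P$ and $r$ are always assumed Lipschitz in the neighborhood distribution
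$$\mathbb G_{i,t}=\frac1{d_i}\sum_{j\sim i}\delta_{X_{j,t}}.$$
Initial states are independent with law $\mu_0$, and
$$U_{i,t}\sim\pi_{i,t}(\cdot\mid X_{i,t}),\qquad X_{i,t+1}\sim P(\cdot\mid X_{i,t},U_{i,t},\mathbb G_{i,t}).$$
Given the graph, agent $i$ maximizes $J_i=\mathbb E\sum_{t<T}r(X_{i,t},U_{i,t},\mathbb G_{i,t})$. Its *regret* is the largest gain it can obtain by changing its policy $\pi_i$. Profiles may depend arbitrarily on the graph and the labels.

**Definition 2.** A profile is an *$(\varepsilon,p)$-Markov-Nash equilibrium* (MNE) if at most $p|V_\nu|$ agents have regret above $\varepsilon$. We call these agents *exceptional*.

A game has *perfect recall* if an agent's state determines its own earlier states and actions. Our positive results need this property so that the finite game has equilibria.

Our lower bounds use *one-shot games*. Here $T=2$, the initial state is one of $H$ equally likely colors, and $X_{i,1}=(X_{i,0},U_{i,0})$. The only reward is a Lipschitz function $R(U_{i,0},\mathbb G_{i,1})$, paid at time $1$. These games have perfect recall. Since only $U_{i,0}$ matters, we identify policies that choose it in the same way.

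### 3.2 The Limiting Core System

Fix a cutoff $\alpha^*<\infty$. Each label $\alpha\in[0,\alpha^*]$ follows the same dynamics with the deterministic neighborhood
$$\mathbb G^\infty_{\alpha,t}=\frac{\int_0^{\alpha^*}W(\alpha,\beta)\mu_{\beta,t}\,d\beta}{\int_0^{\alpha^*}W(\alpha,\beta)\,d\beta},$$
which we read as $\mu_{\alpha,t}$ if the quotient is undefined.

**Definition 3.** A *mean field core equilibrium* (MFCE) is a measurable family $(\mu_\alpha,\pi_\alpha)_{\alpha\le\alpha^*}$ in which every $\pi_\alpha$ is optimal against $\mathbb G^\infty_\alpha$ and generates the state laws $\mu_{\alpha,t}$.

An agent is in the *core* if $\vartheta_i\le\alpha^*$, and it *follows* the MFCE if it uses $\pi_{\vartheta_i}$. In a one-shot game, a MFCE is *strict* if every label has a unique best action.

### 3.3 Limits of the GXMFG Approximation

We begin with an elementary upper bound.

**Proposition 1.** *Under Assumption 1, fix a game with perfect recall and a MFCE. There is a profile in which all core agents follow the MFCE and all other agents have zero regret. It has whp $O(\sqrt{|E_\nu|})$ exceptional agents.*

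This profile gives up on the incentives of the whole core. Our main result shows that its number of exceptions has the optimal order.

**Theorem 1 (Lower bound and non-convergence).** *For every $\sigma\in(0,1)$ there are constants $b,c,\varepsilon,\nu_0>0$, a graphex satisfying Assumption 1 with $\xi(\alpha)\sim b\alpha^{-1/\sigma}$, a one-shot game, and a map $y$ from $\mathcal U$ to the closed complex unit disc with the following properties. For a profile, write*
$$\bar y=\frac1{|V_\nu|}\sum_{i\in V_\nu}\mathbb E\,y(U_{i,0}).$$

*a) For every sufficiently large $\alpha^*$, the MFCE is unique and strict, and all labels play one action $u^\circ$ with $y(u^\circ)=0$. Given $\gamma>0$ and sufficiently large $\alpha^*$, whp at most a fraction $\gamma$ of the agents have a neighbor outside the core, and the profile of Proposition 1 has $|\bar y|\le\gamma$.*

*b) Whp, every profile in which at most $c\sqrt{|E_\nu|}$ agents have regret above $\varepsilon$ satisfies $|\bar y|\ge1/2$.*

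*c) Along $\nu=2^n\nu_0$, whp every such profile satisfies $\operatorname{Re}\big(\bar y\,e^{-\mathrm i\pi(2n+1)/4}\big)\ge1/2$.*

In terms of the number of agents $N$, the predicted mean field is therefore attainable with $p=O(N^{-\sigma/(1+\sigma)})$ and with no smaller order of $p$. The half-planes in c) for $n$ and $n+2$ are at distance one. Thus below this order the mean fields cannot converge. This applies in particular to exact Nash equilibria, which exist in this game.

The next two results identify the graphexes on which exceptions can be avoided.

**Theorem 2 (Approximation without exceptions).** *For every game with perfect recall there is a constant $M$ with the following property. Let $W$ satisfy Assumption 1, let $q>q^*(W)$, and let $A,\delta>0$. There is $\alpha'$ such that, for every MFCE with $\alpha^*\ge\alpha'$, whp there is an $(Mq,0)$-MNE in which all but $\delta\nu$ agents with label in $[0,A]$ follow the MFCE.*

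For the converse, let $\kappa(G)$ be the sum of the squared color frequencies in $G$. For $q\in(0,1)$ and $D\in\mathbb N$, the *coordination game* is the one-shot game with $\mathcal U=\{0,1\}$, $H=28D$ and
$$R(u,G)=u\,\big(G(\text{action }1)-q+(14D\kappa(G)-1)_+\big).\tag{2}$$
Action $1$ pays if more than a fraction $q$ of the neighbors take it, or if the neighborhood has little color diversity. For every cutoff, "all labels play $0$" is a strict MFCE, because the last term vanishes when colors are uniform.

**Theorem 3 (Sharp threshold).** *Let $W$ satisfy Assumption 1 and consider the game (2).*

*a) If $q>q^*(W)$, then for all $D,A,\delta$ there is whp an exact Nash equilibrium in which all but $\delta\nu$ agents with label in $[0,A]$ play $0$.*

*b) If $q<q^*(W)$, there are $D,A,\delta,\varepsilon>0$ such that whp, in every $(\varepsilon,0)$-MNE, more than $\delta\nu$ agents with label in $[0,A]$ play $1$ with probability above $1/2$.*

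Theorems 2 and 3 b) together give the criterion.

**Corollary 1.** *Under Assumption 1, the following statement holds if and only if $q^*(W)=0$. For every game with perfect recall, all $\varepsilon,\delta,A>0$ and every MFCE with sufficiently large cutoff, whp there is an $(\varepsilon,0)$-MNE in which all but $\delta\nu$ agents with label in $[0,A]$ follow the MFCE.*

**Remark 1.** The positive results are existence statements. The agents that do not follow the MFCE play an equilibrium of the remaining finite game, which may differ from the periphery policies of Fabian et al. (2024). The lower bounds cover all profiles.

## 4 The Relay Construction

We now describe the example in Theorem 1. Almost all agents attach directly to the core. A thin chain of layers, with degrees doubling from one layer to the next, leads from the bounded degrees to the core. A signal travels along this chain and is rotated at every layer.

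The parameters are chosen in the following order: a small $\eta\in(0,1/10)$ depending on $\sigma$, then a large $D$, and then $H\ge2D/\eta$.

**The graphex.** Put
$$\ell=\frac{\sigma}{(1-\sigma)(1-2\eta)},\qquad b=(1-\eta)\ell .$$
Obtain a function $h$ from $t\mapsto(1+t)^{-1/\sigma}$ by inserting, for each $m\ge1$, a plateau $J_m$ of length $\ell$ where the value $2^{-m}$ is reached. Let $\varphi_m$ vanish outside $J_m$, rise linearly to $1$ over the first $\eta\ell$ of $J_m$, equal $1$ on the middle part $J_m^\circ$, and fall linearly over the last $\eta\ell$. Set $\varphi_0=1-\sum_{m\ge1}\varphi_m$.

Then $\int\varphi_mh=b2^{-m}$ for $m\ge1$, and $\int\varphi_0h=\frac\sigma{1-\sigma}+\eta\ell=b$. With $m^-=\max\{m-1,0\}$, the functions
$$g_m=2^m\varphi_mh/b,\qquad k_m=\tfrac13g_{m+1}+\tfrac23g_{m^-}\qquad(m\ge0)$$
are therefore probability densities. They are bounded by $1/b$ and have a common Lipschitz constant. Define
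$$W(\alpha,\beta)=b\,h(\alpha)\sum_{m\ge0}\varphi_m(\alpha)k_m(\beta).\tag{3}$$
This function is symmetric, since it equals
$$\frac{b^2}3\Big(2g_0(\alpha)g_0(\beta)+\sum_{m\ge0}2^{-m}\big(g_m(\alpha)g_{m+1}(\beta)+g_{m+1}(\alpha)g_m(\beta)\big)\Big).$$
By (3) and symmetry it is Lipschitz, with $W(\alpha,\beta)\le h(\alpha)\le1$ and $\xi=bh$. Only $O(\log\alpha)$ plateaus precede $\alpha$, so $\xi(\alpha)\sim b\alpha^{-1/\sigma}$. Moreover,
$$\int W(\alpha,z)W(\beta,z)\,dz\le\xi(\alpha)\xi(\beta)/b .$$
Hence Assumption 1 holds with $a=1$. As $\int h=2b$, equation (1) gives $\sqrt{|E_\nu|}\sim b\nu$.

**Reading the signal.** A label in $J_m^\circ$ sees an anonymous mixture with weight $1/3$ on the outer layer $m+1$ and weight $2/3$ on the inner layer $m-1$. A trimmed mean separates the two parts.

Let $\mathbb D$ be the closed unit disc and let $\rho$ be a law on $\mathbb D$. Define $\mathrm{In}(\rho)\in\mathbb C$ by averaging the quantile function of each real coordinate over $(1/3,2/3)$, and put
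$$\mathrm{Out}(\rho)=3\,\mathrm{mean}(\rho)-2\,\mathrm{In}(\rho).$$
For $\rho=t\delta_z+(1-t)\delta_{z'}$ with $t\le1/3$, this gives
$$\mathrm{In}(\rho)=z',\qquad\mathrm{Out}(\rho)=3tz+(1-3t)z'.\tag{4}$$

Fix a Lipschitz self-map $\chi$ of the unit circle with $|\chi(e)-e|\le0.01$ for all $e$, and with $\chi(e)=\mathrm i^k$ whenever $|e-\mathrm i^k|\le0.01$. It is obtained by collapsing four arcs and interpolating the angle linearly between them. Let $\psi(s)=\min\{1,(4s-1)_+\}$ and
$$F(z,z')=\psi\big(\operatorname{dist}(z,[0,z'])\big)\;\mathrm i\,\chi(z/|z|),\qquad\Phi(\rho)=F(\mathrm{Out}(\rho),\mathrm{In}(\rho)),$$
where $[0,z']$ is a line segment. The factor $\psi$ vanishes for $|z|\le1/4$, and there $F=0$.

The maps $\mathrm{In}$, $\mathrm{Out}$ and $\Phi$ are Lipschitz in the Wasserstein distance $\mathcal W_1$, with absolute constants. By (4), there is an absolute constant $c_0>0$ such that
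$$\Phi\big(\tfrac13\delta_z+\tfrac23\delta_{z'}\big)=F(z,z'),\tag{5}$$
$$\Phi(\rho)=0\quad\text{if }\ \mathcal W_1\big(\rho,\,t\delta_0+(1-t)\delta_{z'}\big)\le c_0\ \text{ for some }t\le\tfrac13,\ z'\in\mathbb D.\tag{6}$$

**The game.** Let $\mathcal Z\subset\mathbb D$ be a finite $\eta$-net of $\mathbb D$ containing $0$. An action is a pair $(z,y)\in\mathcal Z^2$ of a *signal* and an *opinion*. The map $y$ in Theorem 1 is the opinion, and $u^\circ=(0,0)$. Write $\rho(G)$ for the signal marginal of $G$ and set
$$\omega(x)=\min\{1,(2Dx-1)_+\},\qquad\Psi(G)=\omega(\kappa(G))+\big(1-\omega(\kappa(G))\big)\Phi(\rho(G)),$$
$$R((z,y),G)=-|z-\Psi(G)|^2-|y-\mathrm{mean}(\rho(G))|^2 .$$

Since $\kappa(\mathbb G_{i,1})$ is close to $1/d_i$, low degree agents want to send the signal $1$, and the chain passes it on. The limiting core system cuts the chain. Its last layer has no outer neighbors and sends $0$ by (6), which then forces all other layers to send $0$.

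## 5 Examples

**Separable graphexes.** If $W(\alpha,\beta)=\xi(\alpha)\xi(\beta)/\int\xi$, then $(0,A]$ is $q$-closed with $q=\int_A^\infty\xi\big/\int\xi$, which tends to zero. Thus $q^*(W)=0$. This includes the graphex $(1+\alpha)^{-1/\sigma}(1+\beta)^{-1/\sigma}$ used in the experiments of Fabian et al. (2024).

**A standard non-separable graphex.** The graphex $W(\alpha,\beta)=(1+\alpha+\beta)^{-1-1/\sigma}$ of Caron et al. (2023) satisfies Assumption 1 with $a=(1+\sigma)/2$. Its marginal equals that of the previous example up to a constant factor, and
$$K(\alpha,(A,\infty))=\Big(\frac{1+\alpha}{1+\alpha+A}\Big)^{1/\sigma}.$$
Hence $(0,A]$ is $q_A$-closed for $q_A=\big(\frac{1+A}{1+2A}\big)^{1/\sigma}$, which decreases to $2^{-1/\sigma}$. Conversely, if a nonempty $q$-closed set has supremum $A<\infty$, letting $\alpha\to A$ within it gives $q\ge q_A$. Therefore
$$q^*(W)=2^{-1/\sigma}.$$
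For $\sigma=1/2$, Theorem 3 places the transition for the coordination game at exactly $q=1/4$.

## 6 Conclusion

The exceptional set in the GXMFG guarantees cannot be removed in general. For games with perfect recall its worst-case order is $\sqrt{|E|}$. Below this order, even a unique and strict core equilibrium may fail to describe the finite game. A zero contagion threshold is exactly the condition under which exceptions can always be avoided in the sense of Corollary 1. The game in Theorem 1 is designed for the purpose, and it remains open whether non-convergence also occurs in epidemic or rumor models.

## A Overview

We use two standard tail bounds. By Bernstein's inequality, a sum $S$ of independent centered terms bounded by $w$, with variance at most $v$, satisfies
$$\mathbb P(S\ge t)\le\exp\big(-t^2/(2v+wt)\big).\tag{7}$$
Next, let $S=\sum_jw_jB_j$ with deterministic weights $w_j\in[0,w]$. Suppose that each indicator $B_j$ has conditional probability at most $p_j$ given the earlier ones, and that $\sum_jw_jp_j\le m\le t$. Chernoff's bound gives
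$$\mathbb P(S\ge t)\le(em/t)^{t/w}.\tag{8}$$
Both bounds also apply to sums of a $[0,w]$-valued function over a Poisson process, with the sum centered in (7) and of mean at most $m$ in (8). Union bounds over Poisson points use the Mecke formula, which integrates the failure probability of an added point $\alpha$ against $\nu\,d\alpha$.

In a one-shot game, counting the pairs of neighbors with equal colors gives
$$\kappa(\mathbb G_{i,1})\ge\max\{1/d_i,1/H\},\qquad\mathbb E\,\kappa(\mathbb G_{i,1})\le1/d_i+1/H.\tag{9}$$
Also, $\mathbb G_{i,1}$ is independent of the color and action of agent $i$.

*Proof of Proposition 1.* Fix the policies of the core agents. The other agents face a finite extensive game with perfect recall, whose behavior strategies are their policies. Such a game has a Nash equilibrium in behavior strategies (Nash, 1951; Kuhn, 1953). The core has whp at most $2\alpha^*\nu$ agents, and (1) concludes the proof. ∎

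## B Proof of Theorem 1

All constants in $O(\eta)$ are absolute. Choose $A$ with $J_1,J_2,J_3\subset[0,A]$ so large that $J_0^\circ=[0,A]\setminus\bigcup_{m\ge1}J_m$ has $g_0$-mass at least $1-2\eta$. This is possible because the plateaus have total $g_0$-mass $\eta/(1-\eta)$. Then, for all $m\ge0$,
$$\varphi_m=1\text{ on }J_m^\circ,\qquad\int_{J_m^\circ}g_m\ge1-2\eta.\tag{10}$$

### B.1 Uniqueness of the Core Equilibrium

Consider a MFCE with $\alpha^*\ge A$. Colors are uniform in every limiting neighborhood, so $\kappa=1/H$ and $\Psi=\Phi$.

Let $s_m=\int_0^{\alpha^*}g_m$ and let $n\ge3$ be the largest index with $s_n>0$. Then $s_m=1$ for $1\le m<n$, and $s_0\ge1-2\eta$. Let $\rho_m$ be the measure of mass $s_m$ obtained by integrating the signal laws of the labels in $[0,\alpha^*]$ against $g_m$. For $m\le n$ put
$$\hat\rho_m=\frac{\rho_{m+1}+2\rho_{m^-}}{s_{m+1}+2s_{m^-}},\qquad z_m=\Phi(\hat\rho_m),\qquad t_m=\frac{s_{m+1}}{s_{m+1}+2s_{m^-}}\le\frac13+O(\eta).$$

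Core labels in $J_m^\circ$ see the signal law $\hat\rho_m$, so their signals are within $\eta$ of $z_m$. By (10), $\int|z-z_m|\,d\rho_m\le5\eta$. Setting $z_{n+1}=0$, which is harmless because $t_n=0$, we obtain
$$\mathcal W_1\big(\hat\rho_m,\ t_m\delta_{z_{m+1}}+(1-t_m)\delta_{z_{m^-}}\big)=O(\eta).$$
For small $\eta$, (6) and downward induction give $z_m=0$ for all $m\le n$. Thus every $\hat\rho_m$ is within $O(\eta)$ of $\delta_0$.

Every core label sees a mixture of the $\hat\rho_m$. By (6), its unique best signal is $0$. All signals are therefore $0$, and the unique best opinion is $0$. Conversely, this profile is a strict MFCE.

### B.2 Neighbors of Typical Agents

**Lemma 1.** *Fix $Q\ge1$ and a bounded measurable label set, and let $S$ be the set of points with label in it. Whp, for every set $B$ of points with $B\supset S^c$ and $\sum_{j\in B}k_0(\vartheta_j)\le\nu/Q$, at most $C_\sigma Q^{-\sigma}|V_\nu|$ agents have a neighbor in $B$. The constant $C_\sigma$ depends only on $\sigma$.*

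*Proof.* Put $N_0=\nu(b\nu)^\sigma$, so that $|V_\nu|\sim\Gamma(1-\sigma)N_0$. Call a point *light* if its label is outside all plateaus and $\nu\xi(\vartheta_i)\le Q$.

There are whp $(Q^{-\sigma}+o(1))N_0$ points with $\nu\xi(\vartheta_i)>Q$. The expected number of non-isolated points on plateaus is at most
$$\sum_{m\ge1}\ell\nu\min\{1,b\nu2^{-m}\}=O(\nu\log\nu)=o(N_0).$$
It therefore suffices to count light agents. Integrating the tail of $\xi$ and applying Chebyshev's inequality gives, whp,
$$\sum_{i\text{ light}}\nu\xi(\vartheta_i)\le\frac{2\sigma}{1-\sigma}Q^{1-\sigma}N_0 .$$

Condition on the labels. A light point $i$ is joined to $j\ne i$ with probability $\xi(\vartheta_i)k_0(\vartheta_j)$. For fixed $B$, the number of edges between light points and $B$ thus has mean at most $\frac{2\sigma}{1-\sigma}Q^{-\sigma}N_0$. By (8), it exceeds six times this bound with probability $e^{-\Omega(N_0)}$. There are whp only $2^{O(\nu)}$ sets $B$, so a union bound applies. Each edge accounts for at most two light agents. ∎

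Given $\gamma$, choose $Q$ with $C_\sigma Q^{-\sigma}\le\gamma$ and then $\alpha^*\ge A$ with $\int_{\alpha^*}^\infty k_0<1/Q$. Lemma 1, with $B$ the set of points outside the core, shows that whp at most $\gamma|V_\nu|$ agents have a neighbor there. In the profile of Proposition 1, all other agents have opinion $0$. This proves part a).

### B.3 Layers in the Finite Game

Define $n=n(\nu)$ by $D<b\nu2^{-n}\le2D$. Let $L_m$ be the set of points with label in $J_m^\circ$, and put $\lambda_i=\nu\xi(\vartheta_i)$. Then $\lambda_i=b\nu2^{-m}$ on $L_m$ for $m\ge1$, and $\lambda_i\ge\nu\xi(A)$ on $L_0$.

For large $\nu$ and $m\le n+1$, we thus have $\lambda_i\ge D/2$ on $L_m$. Moreover, $\omega(1/\lambda_i)$ takes a single value $\omega_m$ on $L_m$, with
$$\omega_{n+1}=1,\qquad\omega_n\in[0,1],\qquad\omega_m=0\quad(m<n).$$
By (10), Chebyshev's inequality and $n=O(\log\nu)$, whp for all $m\le n+2$,
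$$|L_m|\le2A\nu,\qquad\sum_jg_m(\vartheta_j)\le(1+\eta)\nu,\qquad\sum_{j\in L_m}g_m(\vartheta_j)\ge(1-3\eta)\nu.\tag{11}$$

Given signal laws $a_j$ on $\mathcal Z$ for all points, let $\rho_m$ now denote their average over $L_m$ with weights proportional to $g_m(\vartheta_j)$. The next lemma uses the usual union bound for the cut norm of a sparse random matrix; see, for example, Guédon & Vershynin (2016).

**Lemma 2.** *If $D$ is large enough, then whp the following holds for all $m\le n+1$ and all choices of $(a_j)$. All but $b\eta\nu$ points $i\in L_m$ satisfy*
$$\frac{d_i}{\lambda_i}=1+O(\eta),\qquad\Big\|\frac1{d_i}\sum_{j\sim i}a_j-\frac{\rho_{m+1}+2\rho_{m^-}}3\Big\|_1=O(\eta).\tag{12}$$

*Proof.* Condition on labels satisfying (11). Fix $m$, and put $S=L_{m+1}\cup L_{m^-}$ and $\tau=b\eta^2/(|\mathcal Z|+2)$. For a $[0,1]$-valued function $f$ on the points that is constant off $S$, let
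$$\Delta_i(f)=\lambda_i^{-1}\sum_j(\mathbf 1_{j\sim i}-W_{ij})f_j .$$
We claim that $\sum_{i\in L_m}|\Delta_i(f)|\le\tau\nu$ for all such $f$.

By convexity, it suffices to bound $\sum_{i\in L_m}\pm\Delta_i(f)$ for all signs and all $\{0,1\}$-valued $f$. These are at most $2^{6A\nu+1}$ choices. Each sum is a combination of independent centered edge indicators with coefficients at most $4/D$ in absolute value. Its variance is at most
$$2\sum_{i\in L_m}\lambda_i^{-2}\sum_jW_{ij}\le16A\nu/D .$$
By (7), it exceeds $\tau\nu$ with probability at most $\exp\big(-D\tau^2\nu/(32A+4\tau)\big)$. For large $D$, a union bound over the choices and over $m$ proves the claim.

Apply the claim to the $|\mathcal Z|+2$ functions $1$, $\mathbf 1_{S^c}$ and $j\mapsto\mathbf 1_S(j)a_j(z)$ for $z\in\mathcal Z$. By Markov's inequality, the corresponding values $|\Delta_i(f)|$ sum to at most $\eta$ for all but $b\eta\nu$ points of $L_m$.

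For $i\in L_m$ and $j\ne i$ we have $W_{ij}/\lambda_i=k_m(\vartheta_j)/\nu$, and the omitted term $j=i$ is at most $1/(b\nu)$. By (11), the weights $k_m(\vartheta_j)/\nu$ sum to $\frac13+O(\eta)$ on $L_{m+1}$, to $\frac23+O(\eta)$ on $L_{m^-}$, and to $O(\eta)$ elsewhere. On these two layers they are proportional to $g_{m+1}$ and $g_{m^-}$, respectively. This gives (12). ∎

Take also $D\ge|\mathcal Z|/\eta^2$, and set $\varepsilon=\eta^2$ and $c=\eta/2$. Whp $c\sqrt{|E_\nu|}\le b\eta\nu$. From now on, fix any profile with at most $b\eta\nu$ exceptional agents. Let $(Z_j,Y_j)$ be the action of agent $j$ and let $a_j$ be the law of $Z_j$. For isolated points, choose $a_j$ arbitrarily.

The reward is quadratic, and $\mathbb G_{i,1}$ is independent of $(Z_i,Y_i)$. With $x=\mathbb E\Psi(\mathbb G_{i,1})$, the signal therefore contributes
$$\mathbb E|Z_i-x|^2-\min_{z\in\mathcal Z}|z-x|^2\ge0$$
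to the regret, and the opinion contributes an analogous term. Since $\mathcal Z$ is an $\eta$-net, every non-exceptional agent satisfies
$$\mathbb E\big|Z_i-\mathbb E\Psi(\mathbb G_{i,1})\big|\le2\eta,\qquad\Big|\mathbb EY_i-\frac1{d_i}\sum_{j\sim i}\mathbb EZ_j\Big|\le2\eta.\tag{13}$$

For $m\le n+1$, call $i\in L_m$ *good* if it satisfies (12) and is not exceptional. As $g_m\le1/b$, the other points of $L_m$ have total $g_m$-weight at most $2\eta\nu$. For a good agent we have three estimates.

- The neighbors' signals are independent, so $\rho(\mathbb G_{i,1})$ has expected $\ell^1$-distance at most $\sqrt{|\mathcal Z|/d_i}=O(\eta)$ from its mean.
- By (9), $\mathbb E|\omega(\kappa(\mathbb G_{i,1}))-\omega(1/d_i)|\le2D/H\le\eta$.
- The function $\omega(1/d)$ is $2$-Lipschitz in $\log d$, so $\omega(1/d_i)=\omega_m+O(\eta)$.

On $\mathbb D$ we have $\mathcal W_1\le\|\cdot\|_1$. Combining these estimates with (12) and (13), every good $i\in L_m$ satisfies
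$$\mathbb E|Z_i-z_m|=O(\eta),\qquad\text{where }z_m=\omega_m+(1-\omega_m)\,\Phi\Big(\frac{\rho_{m+1}+2\rho_{m^-}}3\Big).\tag{14}$$
Hence $\mathcal W_1(\rho_m,\delta_{z_m})=O(\eta)$ for $m\le n+1$. By (5), for small $\eta$,
$$z_{n+1}=1,\qquad\big|z_m-\omega_m-(1-\omega_m)F(z_{m+1},z_{m^-})\big|\le0.005\quad(0\le m\le n).\tag{15}$$

### B.4 Propagation of the Signal

The errors in (15) do not accumulate over the layers.

**Lemma 3.** *If $n\ge2$ and (15) holds, there is a unit complex number $v$ with $\operatorname{Re}(z_0\bar v)\ge0.69$ and $\operatorname{Re}(z_1\bar v)\ge0.69$. If $\omega_n=0$, one can take $v=\mathrm i^ne^{\mathrm i\pi/4}$.*

*Proof.* Let $\psi_m=\psi(\operatorname{dist}(z_{m+1},[0,z_{m^-}]))$. We show by downward induction that $\psi_m=1$ and $|z_m|\ge2/3$ for all $m\le n$.

Suppose $|z_{m+1}|\ge2/3$ and put $u=z_{m+1}/|z_{m+1}|$. We have $u=1$ if $m=n$, and $\omega_m=0$ otherwise. In both cases (15) yields
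$$\big|z_m\bar u-\omega_m-(1-\omega_m)\psi_m\mathrm i\big|\le0.015 .\tag{16}$$
In particular, $\operatorname{Im}(z_m\bar u)\ge-0.015$.

If $m=0$, then (16) gives $\operatorname{Re}(z_{m^-}\bar u)\le0.015$. If $m\ge1$ and $\psi_{m-1}=0$, then $|z_{m-1}|\le0.005$. If $m\ge1$ and $\psi_{m-1}>0$, then $|z_m|>1/4$, and $z_{m-1}$ is within $0.015$ of $\psi_{m-1}\mathrm iz_m/|z_m|$. In that case
$$\operatorname{Re}(z_{m-1}\bar u)\le0.015-\psi_{m-1}\frac{\operatorname{Im}(z_m\bar u)}{|z_m|}\le0.075 .$$
In all cases, projecting onto $u$ gives
$$\operatorname{dist}(z_{m+1},[0,z_{m^-}])\ge2/3-0.075>1/2 .$$
Thus $\psi_m=1$, and (16) gives $|z_m|\ge1/\sqrt2-0.015>2/3$. This completes the induction.

Now let $u=z_1/|z_1|$. Then $|z_1-u|\le0.005$ and $|z_0-\mathrm iu|\le0.015$, so $v=ue^{\mathrm i\pi/4}$ has the required property.

Finally, suppose $\omega_n=0$. If $|z_{m+1}-\mathrm i^k|\le0.005$, then $\chi(z_{m+1}/|z_{m+1}|)=\mathrm i^k$, so $|z_m-\mathrm i^{k+1}|\le0.005$. Starting from $z_{n+1}=1$, we find that $z_1$ and $z_0$ are within $0.005$ of $\mathrm i^n$ and $\mathrm i^{n+1}$. ∎

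### B.5 The Population Mean Field

Let $B$ consist of all points other than the good agents in $L_0\cup L_1$. By (11) and the bound on the points that are not good,
$$\sum_{j\in B}k_0(\vartheta_j)\le6\eta\nu .$$
Apply Lemma 1 with $S=L_0\cup L_1$ and $Q=1/(6\eta)$. All but a fraction $C_\sigma(6\eta)^\sigma+o(1)$ of the agents are non-exceptional and have no neighbor in $B$. By (13), (14) and Lemma 3, each of these agents satisfies
$$\operatorname{Re}(\bar v\,\mathbb EY_i)\ge0.69-O(\eta).$$
All opinions lie in $\mathbb D$, so $\operatorname{Re}(\bar v\,\bar y)\ge1/2$ once $\eta$ is small enough in terms of $\sigma$.

The events used above do not depend on the profile, which proves b). For $\nu_0=2D/b$ and $\nu=2^n\nu_0$ we have $n(\nu)=n$ and $\omega_n=0$, which proves c). ∎

## C Proof of Theorem 2

We fix the behavior on a cohesive set and complete it by an equilibrium, following the idea of Monderer & Samet (1989).

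Choose a bounded $q$-closed set $C$ with $\mathrm{Leb}([0,A]\setminus C)\le\delta/2$, and choose $\alpha'\ge A$ with $C\subset[0,\alpha']$. Let the set $V_C$ of agents with label in $C$ follow the MFCE. As in Proposition 1, complete the profile so that all other agents have zero regret. Whp at most $\delta\nu$ agents have a label in $[0,A]\setminus C$. It remains to bound the regret on $V_C$.

**Neighborhoods.** The neighbors of a point with label $\alpha$ have labels forming a Poisson process of intensity $\nu W(\alpha,\beta)\,d\beta$. Also, $\xi\ge\xi(\alpha')>0$ on $C$. By (7) and a union bound, whp the following holds uniformly over $i\in V_C$. We have $d_i\ge\nu\xi(\alpha')/2$, at most a fraction $q+o(1)$ of the neighbors of $i$ lie outside $V_C$, and for all $t$,
$$\Big\|\frac1{d_i}\sum_{j\sim i,\ j\in V_C}\mu_{\vartheta_j,t}-\int_CK(\vartheta_i,d\beta)\,\mu_{\beta,t}\Big\|_1=o(1).$$
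Since $C\subset[0,\alpha^*]$, the integral is a measure dominated by $\mathbb G^\infty_{\vartheta_i,t}$. Its mass is at least $1-q$, so it is within $q$ of $\mathbb G^\infty_{\vartheta_i,t}$.

**Coupling.** Let one agent $k\in V_C$ use an arbitrary policy. For each $i\in V_C$, let $\bar X_i$ be the process with the same policy and initial state as $X_i$, but with $\mathbb G_{i,t}$ replaced by $\mathbb G^\infty_{\vartheta_i,t}$. Generate both processes from the same uniform variables by inverse distribution functions. The processes $\bar X_i$ are independent, and $\bar X_{i,t}$ has law $\mu_{\vartheta_i,t}$ for $i\ne k$. Put
$$e_t=\max_{i\in V_C}\mathbb P(X_{i,t}\ne\bar X_{i,t}),\qquad f_t=\max_{i\in V_C}\mathbb E\|\mathbb G_{i,t}-\mathbb G^\infty_{\vartheta_i,t}\|_1 .$$
In the neighborhood of $i$, sampling noise contributes at most $\sqrt{|\mathcal X|/d_i}$ and agent $k$ at most $2/d_i$. With the previous step and the Lipschitz property of $P$, we get
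$$e_0=0,\qquad f_t\le2e_t+2q+o(1),\qquad e_{t+1}\le e_t+M_1f_t,$$
where $M_1$ depends only on the game.

Since $T$ is fixed and $r$ is bounded and Lipschitz, the finite and limiting payoffs of $k$ differ by at most $M_2q+o(1)$. Here $M_2>0$ depends only on the game, and the bound is uniform over $k$ and its policy. As $\pi_{\vartheta_k}$ is optimal in the limit, the regret of $k$ is at most $3M_2q$ for large $\nu$. ∎

## D Proof of Theorem 3

### D.1 Part a)

Choose $q'\in(q^*(W),q)$ and a $q'$-closed set $C$ as in Appendix C. Let $V_C$ play $0$ and complete the profile as before. By (9) and the neighborhood bounds in Appendix C, whp the expected reward of action $1$ for each $i\in V_C$ is at most
$$q'+o(1)-q+14D/d_i<0 .$$
Hence every agent has zero regret. ∎

### D.2 Part b)

Fix $q<q_1<q_2<q^*(W)$. By Definition 1, there are $A,\delta>0$ such that every bounded $q_2$-closed set misses more than $2\delta$ of the measure of $[0,A]$. Choose $\theta\in(0,1/4)$ and then $D$ such that
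$$\frac{q_2-4\theta}{1+5\theta}\ge q_1,\qquad\gamma:=\frac6{\theta^2D}\le\frac\theta{100}.$$
In particular, $\theta D\ge1$.

**First step: contagion on the labels.** Define subsets of $(0,\infty)$ by
$$I_0=\{\alpha:\nu\xi(\alpha)\le D\},\qquad I_{n+1}=I_n\cup\{\alpha:K(\alpha,I_n)>q_2\},\qquad I=\bigcup_nI_n .$$
The complement of $I$ is bounded, and it is $q_2$-closed by monotone convergence. Hence $\mathrm{Leb}(I\cap[0,A])>2\delta$.

We say that a point lies in a label set if its label does. Order the points by listing first those in $I_0$, then those in $I_1\setminus I_0$, and so on, and last those outside $I$. Within each group, use increasing labels. Write $\prec$ for this order. The expected number of points outside $I_0$ is $O(\nu^2)$.

Put $\lambda_i=\max\{D,\nu\xi(\vartheta_i)\}$. The Lipschitz property implies $\xi(\alpha)\ge W(\alpha,\beta)^2/(2L)$. Therefore
$$W_{ij}\le w_i:=\sqrt{2L\lambda_i/\nu},\qquad\lambda_i/w_i\ge\sqrt{\nu/(2L)}.\tag{17}$$
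Whp the labels satisfy
$$\begin{aligned}\textstyle\sum_jW_{ij}&\le(1+\theta)\lambda_i&&\text{for all }i\notin I_0,\\ \textstyle\sum_{j\prec i}W_{ij}&\ge(q_2-\theta)\lambda_i&&\text{for all }i\in I\setminus I_0,\\ \textstyle\sum_jW_{ij}&\le6D&&\text{for all }i\in I_0.\end{aligned}\tag{18}$$
Indeed, by (7) and (17), each of the first two bounds fails at a given label with probability $e^{-\Omega(\sqrt\nu)}$. For the second bound with $i\in I_{n+1}\setminus I_n$, we sum only over $j\in I_n$. By (8), the third bound fails at $\alpha$ with probability at most $(\nu\xi(\alpha)/D)e^{-\Omega(\sqrt\nu)}$. Each of these probabilities integrates to $o(1)$ against $\nu\,d\alpha$ over the relevant labels. We condition on the labels from now on.

**Second step: contagion on the graph.** We will reveal the edges in the order $\prec$. The difficulty is that later edges can raise the degree of a point and thereby undo its infection. We handle this by revealing in advance which points receive too many later edges.

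The *forward star* of $j$ consists of its edge indicators to later points, and its *backward star* of those to earlier points. The forward stars are mutually independent, and so are the backward stars. Call $j$

- *overloaded* if the sum of its forward star exceeds its mean by more than $3\theta\lambda_j$;
- *forward irregular* if the sum over some initial segment of its forward star, possibly the whole star, exceeds its mean by more than $\theta\lambda_j$;
- *backward irregular* if the sum of its backward star exceeds its mean by more than $\theta\lambda_j$.

By (18), each of these sums has variance at most $6\lambda_j$. Kolmogorov's maximal inequality bounds the probability of each irregularity by $6/(\theta^2\lambda_j)\le\gamma$.

Define infection recursively. A point $j\in I$ is *infected* if it is neither overloaded nor backward irregular, and it either lies in $I_0$ or has at least $(q_2-4\theta)\lambda_j$ infected earlier neighbors. By (18), an infected point in $I_0$ has degree at most $7D$. Any other infected point has degree at most $(1+5\theta)\lambda_j$, so at least a fraction $q_1$ of its neighbors are earlier and infected.

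**Third step: conditional edge probabilities.** For $i\in I\setminus I_0$, let $\mathcal F_i$ be generated by the set of all overloaded points and by the edges among the points before $i$. It determines which earlier points are infected. Call $j\prec i$ *available to $i$* if $j$ is infected and the number of its forward edges to points before $i$ exceeds its mean by at most $\theta\lambda_j$.

The $\sigma$-field $\mathcal F_i$ is generated by functions of individual forward stars. The edges $ji$ with $j\prec i$ belong to different forward stars, so they remain independent given $\mathcal F_i$.

Suppose $j$ is available. Its revealed forward edges have excess at most $\theta\lambda_j$, and the edge $ji$ would add at most $1\le\theta\lambda_j$. By Chebyshev's inequality, the rest of its forward star has excess at most $\theta\lambda_j$ with unconditional probability at least $1-\gamma$. In that case $j$ is not overloaded. Bayes' rule therefore gives
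$$\mathbb P(j\sim i\mid\mathcal F_i)\ge(1-\gamma)W_{ij}\ge(1-\theta)W_{ij}.$$

Call $i$ *unlucky* if
$$\sum_{j\text{ available to }i}W_{ij}\ge(q_2-2\theta)\lambda_i\tag{19}$$
and yet $i$ has fewer than $(q_2-4\theta)\lambda_i$ infected earlier neighbors. Given $\mathcal F_i$ and (19), the number of such neighbors dominates a sum of independent indicators with mean at least $(q_2-3\theta)\lambda_i$ and variance at most $2\lambda_i$. Hence
$$\mathbb P(i\text{ is unlucky}\mid\mathcal F_i)\le\frac2{\theta^2\lambda_i}\le\gamma .$$
Whether $i$ is unlucky is determined by $\mathcal F_{i'}$ for every later $i'\in I$.

**Fourth step: faults do not accumulate.** Call a point *faulty* if it is forward irregular, backward irregular or unlucky. Fix $k\notin I_0$. Apply (8) to each of the three kinds of fault, with weights $W_{kj}$, $m=2\gamma\lambda_k$ and $t=\theta\lambda_k/3$. Since $em/t<1/2$, (17) makes the failure probability $e^{-\Omega(\sqrt\nu)}$. Thus, whp,
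$$\sum_{j\text{ faulty}}W_{kj}\le\theta\lambda_k\qquad\text{for all }k\notin I_0.\tag{20}$$

On this event every non-faulty point of $I$ is infected. For points in $I_0$ this holds because overloaded points are forward irregular. For the finitely many other points we use induction along $\prec$. If $i\in I\setminus I_0$ is non-faulty, then all non-faulty earlier points are infected and available to $i$. Now (18) and (20) imply (19). Since $i$ is not unlucky, it is infected.

Points with label in $[0,A]$ have $\lambda_i\ge\nu\xi(A)$, so each is faulty with probability $O(1/\nu)$. As $\mathrm{Leb}(I\cap[0,A])>2\delta$, whp more than $\delta\nu$ of them are infected. For large $\nu$ they lie outside $I_0$, so they have neighbors and are agents.

**Fifth step: equilibria.** Put $g=(q_1-q)/2$ and $\varepsilon=g^2$. In an $(\varepsilon,0)$-MNE, an agent whose expected reward for action $1$ is at least $g$ must play $1$ with probability at least $1-g$.

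An infected agent in $I_0$ has degree at most $7D$. By (2) and (9), its reward for action $1$ is at least $1-q\ge g$. By induction along $\prec$, every other infected agent has expected reward at least
$$q_1(1-g)-q\ge g .$$
All infected agents therefore play $1$ with probability at least $1-g>1/2$. ∎
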